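\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand\qedsymbol{$\blacksquare$}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{On an Elementary Proof of the Khanian--Hirche Converse Bounds \protect\\ for Anti-degradable Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the strong converse bound of Khanian and Hirche for private communication over finite-dimensional anti-degradable channels. The bound states that a code whose error $\epsilon$ and privacy $\delta$, both in purified distance, satisfy $\epsilon^2+\delta^2<1$ has at most $1/\cos^2(\arcsin\epsilon+\arcsin\delta)$ messages, at every block length. Our proof replaces smooth entropies by the Cauchy--Schwarz inequality, applied to the test of whether the message was guessed correctly. An example shows that neither the constant nor the range of parameters can be improved for this class of channels. The same argument gives the known pretty strong converse for their quantum capacity, for error $\epsilon<1/\sqrt2$.
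\end{abstract}

\maketitle

\section{Introduction}

The private classical capacity of a quantum channel counts the bits per use that Alice can deliver to Bob while hiding them from Eve, who holds the environment. The quantum capacity counts the qubits per use that she can deliver. In both cases the errors are required to vanish as the block length grows \cite{Devetak,CWY}. A strong converse says that tolerating large errors does not raise the rate. A ``pretty strong'' converse, as proved by Morgan and Winter for degradable channels \cite{MW}, says this for errors below some constant.

For anti-degradable channels both capacities are zero. Khanian and Hirche \cite{KH} showed that even the number $M$ of messages stays bounded: a private code with error $\epsilon=\sin\alpha$ and privacy $\delta=\sin\beta$ in purified distance obeys
\begin{align}\label{eq:intro}
  M\leq\frac{1}{\cos^2(\alpha+\beta)}\qquad\text{if }\alpha+\beta<\frac{\pi}{2}.
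\end{align}
The condition is equivalent to $\epsilon^2+\delta^2<1$.\footnote{The theorem in \cite{KH} is printed with the hypothesis $\delta\sqrt{1-\epsilon^2}+\epsilon\sqrt{1-\delta^2}<1$, that is, $\sin(\alpha+\beta)<1$, while its proof assumes $\alpha+\beta<\pi/2$. Taken literally, the printed hypothesis also admits $\alpha+\beta>\pi/2$. There the printed bound $2\log(1/\cos(\alpha+\beta))$ is undefined, and by Proposition~\ref{prop:sharp} no bound independent of the block length holds for all anti-degradable channels. Thus Eq.~(\ref{eq:intro}) is the theorem in its entire range of validity.}
Their proof expresses privacy by a smooth min-entropy and reliability by a smooth max-entropy. It then applies data processing to each and compares the two by \cite[Proposition~5.5]{Tomamichel}. The constant in Eq.~(\ref{eq:intro}) is produced by this last result.

Subsequent work has mostly used a joint criterion for reliability and secrecy. Singh, Horodecki, Philip and Wilde derived one-shot bounds from privacy tests on extendible states \cite{SHPW}. Wilde proved an exponential strong converse for the private capacity of degradable and anti-degradable channels \cite{Wilde}, building on the corresponding result of Kondra et al.\ for the quantum capacity \cite{Kondra}. Cheng, Hirche and Tomamichel found the exact strong converse exponent for general channels \cite{CHT}; see also \cite{BT}. These exponential converses concern rates strictly above capacity and use heavier tools, such as polynomial approximation or regularized R\'enyi quantities. The simplest earlier proof of Eq.~(\ref{eq:intro}) that we know of remains the one in \cite{KH}.

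In this paper we prove Eq.~(\ref{eq:intro}) directly from the definition of the fidelity. Write the probability that Bob decodes correctly as $\cos^2\theta$. Reliability gives $\theta\leq\alpha$. Eve can run Bob's decoder and succeeds equally often, whereas under perfect privacy she would succeed with probability $1/M=:\cos^2\gamma$. Privacy therefore gives $\gamma-\theta\leq\beta$, and adding the two inequalities finishes the proof. Both are instances of one Cauchy--Schwarz estimate, which we prove in full. We need no entropies, smoothing or purifications, and we invoke neither Uhlmann's theorem, nor a general data processing theorem, nor a triangle inequality between quantum states.

The ingredients are well known. Letting Eve imitate Bob is the no-cloning argument of \cite{BDS}. The estimate is the two-outcome case of the fidelity bound of Fuchs and Caves \cite{FC,BCFJS}, written with Wootters' statistical angle \cite{Wootters}; it is used in \cite{ABJT} to compare one-shot divergences. Converses for classical wiretap channels by binary hypothesis testing appear in \cite{HTW,YSP}. Our contribution is to observe that these ingredients give Eq.~(\ref{eq:intro}) with no loss, and that the resulting bound is attained.

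Section~\ref{sec:prelim} fixes notation and proves the estimate, and Section~\ref{sec:codes} recalls the codes. Section~\ref{sec:private} contains the main proof and the matching example. Section~\ref{sec:quantum} treats the second theorem of \cite{KH}, on the quantum capacity, and Section~\ref{sec:discussion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite dimensional and all states are normalized. Superscripts indicate systems and marginals. A channel $\cG$ is a completely positive and trace-preserving map, so its adjoint $\cG^\dagger$ is completely positive and unital. A \emph{test} is an operator $T$ with $0\leq T\leq\1$; the adjoint of a channel maps tests to tests.

If $\cN:A'\to B$ has the isometric extension $U_\cN:A'\hookrightarrow BE$, its complementary channel is $\cN_c(\cdot)=\Tr_B U_\cN(\cdot)U_\cN^\dagger$. The channel $\cN$ is \emph{anti-degradable} if $\cN=\cA\circ\cN_c$ for some channel $\cA:E\to B$. In that case every decoder $\cD_n$ acting on $B^n$ has a counterpart acting on $E^n$:
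\begin{align}\label{eq:simulate}
  \cG:=\cD_n\circ\cA^{\ox n}\qquad\text{satisfies}\qquad \cG\circ\cN_c^{\ox n}=\cD_n\circ\cN^{\ox n}.
\end{align}

The fidelity and the purified distance are
\begin{align*}
  F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad P(\rho,\sigma)=\sqrt{1-F(\rho,\sigma)^2},
\end{align*}
so that $\arcsin P=\arccos F$. The main proof uses only the following property, which we include with its standard proof \cite{FC,BCFJS}.

\begin{lemma}\label{lem:test}
Let $\rho,\sigma$ be states and let $T$ be a test. Write $\Tr T\rho=\cos^2a$ and $\Tr T\sigma=\cos^2b$ with $a,b\in[0,\frac\pi2]$. Then
\begin{align*}
  |a-b|\leq\arcsin P(\rho,\sigma).
\end{align*}
\end{lemma}

\begin{proof}
By the polar decomposition, $F(\rho,\sigma)=\Tr(V\sqrt\rho\sqrt\sigma)$ for some unitary $V$. For $S\geq0$, the Cauchy--Schwarz inequality for the Hilbert--Schmidt inner product gives
\begin{align*}
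  |\Tr(V\sqrt\rho\,S\sqrt\sigma)|\leq\|V\sqrt\rho\sqrt S\|_2\,\|\sqrt S\sqrt\sigma\|_2=\sqrt{\Tr S\rho}\,\sqrt{\Tr S\sigma}.
\end{align*}
Adding the cases $S=T$ and $S=\1-T$ yields $F(\rho,\sigma)\leq\cos a\cos b+\sin a\sin b=\cos|a-b|$. Now apply the decreasing function $\arccos$.
\end{proof}

\section{Capacity Definitions}\label{sec:codes}

We use the codes and error criteria of \cite{KH}.

\medskip
\noindent\textbf{Entanglement generation codes:}
A code of dimension $N=|A|=|R|$ consists of a pure state $\ket\psi^{{A'}^nR}$ and a decoding channel $\cD_n:B^n\to A$. Applying $U_\cN^{\ox n}$ to $\ket\psi$, and then an isometric extension $B^n\hookrightarrow AW$ of the decoder, gives a pure state $\ket\xi^{AE^nWR}$. Since the decoder does not act on $E^nR$, we have
\begin{align}\label{eq:qmarginals}
  \xi^{AR}=\big((\cD_n\circ\cN^{\ox n})\ox\id\big)(\psi),\qquad \xi^{E^nR}=(\cN_c^{\ox n}\ox\id)(\psi).
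\end{align}
The code has error $\epsilon$ if $P(\xi^{AR},\Phi^{AR})\leq\epsilon$, where $\Phi=\proj\Phi$ is maximally entangled. Let $N(n,\epsilon)$ be the supremum of $N$ over such codes. The quantum capacity is $\inf_{\epsilon>0}\liminf_{n}\frac1n\log N(n,\epsilon)$.

\medskip
\noindent\textbf{Private codes:}
A code with $M=|X|=|X'|$ messages consists of states $\nu_1,\dots,\nu_M$ on ${A'}^n$ and a decoding channel $\cD_n:B^n\to X$. The register $X'$ records the uniformly chosen message, so the input is $\nu=\frac1M\sum_m\nu_m\ox\proj m^{X'}$. The final states of Bob and of Eve, each jointly with the message, are
\begin{align}\label{eq:marginals}
  \xi^{XX'}=\big((\cD_n\circ\cN^{\ox n})\ox\id\big)(\nu),\qquad \xi^{E^nX'}=(\cN_c^{\ox n}\ox\id)(\nu).
\end{align}
They are compared with the ideal states
\begin{align*}
  \rho^{XX'}=\frac1M\sum_m\proj m^X\ox\proj m^{X'},\qquad \rho^{E^nX'}=\omega^{E^n}\ox\frac{\1^{X'}}{M}.
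\end{align*}
The code has error $\epsilon$ and privacy $\delta$ if, for some state $\omega^{E^n}$,
\begin{align}\label{eq:criteria}
  P(\xi^{XX'},\rho^{XX'})\leq\epsilon,\qquad P(\xi^{E^nX'},\rho^{E^nX'})\leq\delta.
\end{align}
Let $M(n,\epsilon,\delta)$ be the supremum of $M$ over such codes. The private classical capacity is $\inf_{\epsilon,\delta>0}\liminf_{n}\frac1n\log M(n,\epsilon,\delta)$.

\section{Strong Converse for the Private Capacity}\label{sec:private}

We now prove the main theorem of \cite{KH}.

\begin{theorem}\label{thm:private}
Let $\cN$ be a finite-dimensional anti-degradable channel, let $\epsilon,\delta\in[0,1]$, and put $\alpha=\arcsin\epsilon$ and $\beta=\arcsin\delta$. For every $n$, a private code for $\cN^{\ox n}$ with $M$ messages, error $\epsilon$ and privacy $\delta$ satisfies
\begin{align}\label{eq:angle}
  \arccos\frac1{\sqrt M}\leq\alpha+\beta.
\end{align}
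In particular, if $\alpha+\beta<\frac\pi2$, or equivalently $\epsilon^2+\delta^2<1$, then
\begin{align}\label{eq:main}
  \log M(n,\epsilon,\delta)\leq2\log\frac1{\cos(\alpha+\beta)}.
\end{align}
\end{theorem}

\begin{proof}
The test $Q=\sum_m\proj m^X\ox\proj m^{X'}$ checks Bob's guess. With $\cG$ as in Eq.~(\ref{eq:simulate}), the test $T=(\cG^\dagger\ox\id)(Q)$ checks Eve's. By Eqs.~(\ref{eq:simulate}) and (\ref{eq:marginals}), $(\cG\ox\id)(\xi^{E^nX'})=\xi^{XX'}$. Hence, with angles $\theta,\gamma\in[0,\frac\pi2]$,
\begin{align*}
  \Tr Q\rho^{XX'}&=1=\cos^20,\\
  \Tr Q\xi^{XX'}&=\Tr T\xi^{E^nX'}=:\cos^2\theta,\\
  \Tr T\rho^{E^nX'}&=\frac1M\sum_m\langle m|\cG(\omega)|m\rangle=\frac1M=:\cos^2\gamma.
\end{align*}
Lemma~\ref{lem:test}, applied to the two pairs of states in Eq.~(\ref{eq:criteria}), gives $\theta\leq\alpha$ and $\gamma-\theta\leq\beta$. Their sum is Eq.~(\ref{eq:angle}). If $\alpha+\beta<\frac\pi2$, taking cosines gives $1/\sqrt M\geq\cos(\alpha+\beta)>0$, which is Eq.~(\ref{eq:main}).
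\end{proof}

The next example plays no part in the proof. It shows that Eq.~(\ref{eq:angle}) is the only constraint on $(M,\epsilon,\delta)$ that anti-degradability imposes.

\begin{proposition}\label{prop:sharp}
Let $\cN$ be the completely dephasing qubit channel, $U_\cN\ket y=\ket y^B\ket y^E$ for $y\in\{0,1\}$, which is anti-degradable because $\cN_c=\cN$. For every $M\leq2^n$ satisfying Eq.~(\ref{eq:angle}) there is a private code for $\cN^{\ox n}$ with $M$ messages, error $\epsilon$ and privacy $\delta$. Consequently, for this channel,
\begin{align*}
  M(n,\epsilon,\delta)&=\big\lfloor 1/\cos^2(\alpha+\beta)\big\rfloor &&\text{for all large $n$, if }\alpha+\beta<\tfrac\pi2,\\
  M(n,\epsilon,\delta)&\geq2^n &&\text{for all $n$, if }\alpha+\beta\geq\tfrac\pi2.
\end{align*}
\end{proposition}

\begin{proof}
The case $M=1$ is trivial, so let $M\geq2$. Put $\gamma=\arccos(1/\sqrt M)$ and $\theta=\min\{\alpha,\gamma\}$. Then $\theta\leq\alpha$ and $0\leq\gamma-\theta\leq\beta$. Identify the messages with $M$ distinct $n$-bit strings. Alice sends the correct string with probability $\cos^2\theta$, and each of the other $M-1$ with probability $\sin^2\theta/(M-1)$. Bob outputs the string he receives, and Eve holds a copy of it. Let $\omega$ be uniform on the $M$ strings. All states are diagonal, so
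\begin{align*}
  F(\xi^{XX'},\rho^{XX'})&=\cos\theta\geq\cos\alpha,\\
  F(\xi^{E^nX'},\rho^{E^nX'})&=\sqrt{\frac{\cos^2\theta}{M}}+(M-1)\sqrt{\frac{\sin^2\theta}{M(M-1)}}=\cos(\gamma-\theta)\geq\cos\beta.
\end{align*}
This is Eq.~(\ref{eq:criteria}). The first consequence now follows from Theorem~\ref{thm:private}, and the second from $\gamma<\frac\pi2$.
\end{proof}

\section{Pretty Strong Converse for the Quantum Capacity}\label{sec:quantum}

The second theorem of \cite{KH} follows in the same way, with $1/N^2$ in the role of $1/M$. When the error is expressed as the infidelity $\epsilon^2$, this bound already appears in the work of Kaur, Das, Wilde and Winter \cite{KDWW}, where it is derived from two-extendibility.

\begin{theorem}\label{thm:quantum}
Let $\cN$ be a finite-dimensional anti-degradable channel, let $0\leq\epsilon<\frac1{\sqrt2}$, and put $\alpha=\arcsin\epsilon$. For every $n$,
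\begin{align*}
  \log N(n,\epsilon)\leq\log\frac1{\cos(2\alpha)}.
\end{align*}
\end{theorem}

\begin{proof}
Consider a code of dimension $N$ and error $\epsilon$, and write $\Tr\Phi\,\xi^{AR}=\cos^2\theta$ with $\theta\in[0,\frac\pi2]$. Lemma~\ref{lem:test} with the test $\Phi$ gives $\theta\leq\alpha$. Define the unit vector $\ket\varphi=\ket\Phi^{AR}\ket\chi^{E^nW}$ by
\begin{align*}
  (\Phi^{AR}\ox\1^{E^nW})\ket\xi=\cos\theta\,\ket\varphi.
\end{align*}
Then $\langle\varphi|\xi\rangle=\cos\theta$, so $P(\xi,\varphi)=\sin\theta$. Let $T=(\cG^\dagger\ox\id)(\Phi)$, a test on $E^nR$. Eqs.~(\ref{eq:simulate}) and (\ref{eq:qmarginals}), together with $\varphi^{E^nR}=\chi^{E^n}\ox\1^R/N$, give
\begin{align*}
  \Tr T\xi^{E^nR}=\cos^2\theta,\qquad \Tr T\varphi^{E^nR}=\Tr\Big[\Phi\Big(\cG(\chi^{E^n})\ox\frac{\1^R}N\Big)\Big]=\frac1{N^2}.
\end{align*}
Lemma~\ref{lem:test}, applied to $\xi$, $\varphi$ and $T\ox\1^{AW}$, yields $\arccos(1/N)-\theta\leq\theta$. Thus $\arccos(1/N)\leq2\alpha<\frac\pi2$, and taking cosines proves the claim.
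\end{proof}

\section{Discussion}\label{sec:discussion}

We have recovered both bounds of \cite{KH}, with the same constants, from one inequality for binary tests. Smooth entropies can be avoided because the code itself supplies the test to use on Eve's system, namely Bob's decoder. Only its success probability has to be tracked, and Proposition~\ref{prop:sharp} shows that for private codes nothing is lost in doing so.

Anti-degradability enters Theorem~\ref{thm:private} only through the fact that Eve can guess the message as well as Bob. The argument therefore says nothing about channels of positive private capacity. It also does not reprove the exponential converses of \cite{Wilde,Kondra,CHT}, which allow the joint error, or the error of a quantum code, to approach one.

\end{document}
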